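\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Claim}[Theorem]{Claim}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\Lg}{\mathsf{L}}
\newcommand{\cL}{\mathcal{L}}

\title{\bf Learning Optimal Posted Prices from Purchases Alone}
\author{Claude}
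\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices for $n$ items to unit-demand buyers whose item values are independent draws from unknown distributions on $[0,1]$. The seller sees only which item each buyer purchases. We show that $\tT(n/\eps^3)$ buyers are necessary and sufficient to find an $\eps$-optimal item pricing. The best previous bound was quadratic in $n$. For regular distributions the answer is $\tT(n/\eps^{5/2})$ once $n\ge 3\log(1/\eps)$. The same number of buyers suffices to predict demand at all price vectors, up to a tiny random perturbation of the prices. If the seller sees only whether a sale took place, both complexities grow by a factor of $n$. This last result contains, up to logarithmic factors, a conjecture of Teng and Wang.
\end{abstract}

\section{Introduction}

Pricing substitutes is a basic problem of multi-dimensional mechanism design. A seller posts a price $p_i$ for each of $n$ items. A unit-demand buyer, whose values $\bv$ are drawn from a product distribution $\bD=D_1\times\cdots\times D_n$ on $[0,1]^n$, takes the item with the largest non-negative utility $v_i-p_i$. The case where $\bD$ is known has been studied at length \cite{CHK07,CD15}. We ask how many buyers a seller who does not know $\bD$ must meet in order to find prices whose revenue is within $\eps$ of the best item pricing.

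Teng and Wang \cite{TW25} studied this question under two kinds of access. If every buyer reveals all her values, then $\tT(n/\eps^2)$ buyers are necessary and sufficient. If every buyer is offered a single item and reveals whether she accepts its price, then $\tO(n^2/\eps^3)$ buyers suffice. They conjectured that the second bound is tight, and asked which other natural combinations of actions and signals have a non-trivial query complexity.

A store has neither kind of access. It displays many items at once and records \emph{which one is bought}. We call this interaction a \emph{purchase query}. It is the direct multi-item analogue of the posted-price feedback of Kleinberg and Leighton \cite{KL03}. Its difficulty is substitution. When an item does not sell, the seller cannot tell whether it was too expensive or lost to a better deal, so the sales of each item depend on all $n$ unknown distributions. Offering one item at a time removes the difficulty and gives $\tO(n^2/\eps^3)$, which to our knowledge was the best bound for purchase queries.

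\subsection{Our Results}

Our main result determines the complexity of learning from purchases, up to logarithmic factors, in both parameters and with no assumption on the marginals.

\begin{Theorem}\label{thm:main}
For product distributions on $[0,1]^n$, $\tT(n/\eps^3)$ purchase queries are necessary and sufficient to learn an item pricing whose revenue is within $\eps$ of the optimal item pricing.
\end{Theorem}

Teng and Wang observed that $\tO(n/\eps^3)$ buyers suffice if each reveals all $n$ bits $\one[v_i\ge p_i]$. Our lower bound holds for that signal too. So in the worst case, the name of the purchased item is as useful as those $n$ bits.

For one item, regularity lowers the complexity from $\tT(\eps^{-3})$ to $\tT(\eps^{-2})$ \cite{PSTW23a}. With many items, exactly half of this saving in the exponent remains.

\begin{Theorem}\label{thm:main-regular}
If every $D_i$ is regular, then $\tO(n/\eps^{5/2})$ purchase queries suffice. This is tight up to logarithmic factors whenever $n\ge 3\log(1/\eps)$.
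\end{Theorem}

Both algorithms learn the whole demand system. They output a model that predicts the buyer's choice within total variation distance $\eps$, simultaneously at all price vectors (Theorems~\ref{thm:upper} and~\ref{thm:upper-regular}). The prediction is for prices that carry a random surcharge of at most $\tau$, and the cost is polylogarithmic in $1/\tau$. Some perturbation is unavoidable, because finitely many queries cannot locate an atom exactly. The guarantee extends to additive buyers under any known downward-closed constraint, at a cost polynomial in its rank (Section~\ref{sec:beyond}).

Finally, the identity of the purchased item is what makes a linear bound possible. In a \emph{sale query} the seller posts an arbitrary price vector and learns only whether something was sold.

\begin{Theorem}\label{thm:main-sale}
With sale queries the complexity is $\tT(n^2/\eps^3)$. For regular distributions and $n\ge3\log(1/\eps)$ it is $\tT(n^2/\eps^{5/2})$.
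\end{Theorem}

A single-item pricing query is a special sale query. Hence Theorem~\ref{thm:main-sale} proves the conjecture of \cite{TW25} up to logarithmic factors. That paper established the lower bound for an ex-ante relaxation, which ignores the buyer's preference among affordable items.

\subsection{Technical Overview}

\paragraph{Upper Bound for General Distributions}
As in \cite{TW25}, we aim to learn each tail probability $q_i(x)$ within $\eps(q_i(x)+1/n)$. Small tails are the expensive ones. We learn the region where $q_i\approx Q$ for about $1/Q$ items together, so that a constant fraction of the buyers purchase something. Substitution then biases each observed frequency by a constant fraction. Shrinking the group until the bias is negligible would cost another factor of $1/\eps$.

We instead compute the bias from the previous estimate and remove it. The key lemma is that this correction is a contraction in the supremum norm: if every tail is known within $e$, then the sales that each item loses to substitution are known within $e/124$, whatever the size of the group. Each item can therefore run its own adaptive search, and all searches share the same buyers. Every pass halves $e$.

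\paragraph{Upper Bound for Regular Distributions}
The reduction above uses its one-dimensional search as a black box. Regularity means that the reciprocal of the tail is convex, and convexity reduces the number of probed prices from about $1/\eps$ to about $1/\sqrt\eps$. The surcharge need not preserve regularity. We show that it leaves $q^{-s}$ convex for a logarithmic $s$, which is enough.

\paragraph{Lower Bounds}
Following \cite{KL03,PSTW23a,TW25}, we hide small bumps in the value distributions. The obstacle is the base instance. Nearly linearly many items must be free to take arbitrary prices in a wide window, and every such choice must be \emph{globally} optimal to within $o(\eps)$, although competition affects revenue by far more than $\eps$.

We use identical items with a perturbed Fr\'echet distribution. Revenue is then a function of the empirical distribution of the prices. After a conformal change of variable, it depends essentially on the first $r=O(\log(1/\eps))$ moments of that distribution, and it is concave in them. A fixed point argument tunes the perturbation so that the moments of an arcsine law are optimal. By Chebyshev quadrature, any price in the window can be joined by $r-1$ others to produce exactly these moments. So one price in every $r$ is free.

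\subsection{Discussion on the Purchase Query Model}

The surcharges make all posted prices distinct, so our algorithms also work if the seller sees only the payment. Exploring and then committing therefore gives regret $\tO(n^{1/4}T^{3/4})$ over $T$ rounds of bandit pricing, and $\tO(n^{2/7}T^{5/7})$ for regular distributions. We do not claim that these regret bounds are optimal. Our tight bounds concern the number of queries. Choosing the queries takes polynomially many arithmetic operations, and the final optimization can be done by the additive PTAS of \cite{CD15}.

\subsection{Related Work}

\paragraph{Sample complexity}
Learning mechanisms from full value samples is well studied, for single-parameter buyers \cite{CR14,GHZ19} and for independent items \cite{GW21,GHTZ21}. The tight bound for unit-demand pricing is due to \cite{TW25}.

\paragraph{Pricing queries}
For one item, \cite{KL03} studies regret and \cite{PSTW23a} studies query complexity. Tradeoffs between queries and samples appear in \cite{JTWZ26}. Paes Leme, Sivan, Teng and Worah \cite{PSTW23b} describe a regular distribution within L\'evy distance $\eps$ by $\tO(\eps^{-1/2})$ bits and learn it from $\tO(\eps^{-5/2})$ queries. Our search for regular tails builds on their idea. From \cite{TW25} we take the accuracy target $\eps(q_i+1/n)$ and the idea of probing prices according to their quantiles. Lemma~\ref{lma:stable} is a total variation version of their revenue stability lemma. For correlated values, \cite{CLM26} learns a joint CDF from $\eps^{-3}\log(1/\eps)^{O(n)}$ one-bit queries.

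\paragraph{Learning from the winner}
Blum, Mansour and Morgenstern \cite{BMM15} estimate independent bid distributions from the identity of the winner under a chosen reserve. In that model, Cherapanamjeri, Daskalakis, Ilyas and Zampetakis \cite{CDIZ22} reach Kolmogorov error $\eps$ on the effective support from $\tO(n/\eps^5)$ observations, assuming Lipschitz densities. They also use a fixed point computation for second-price data. There the learner controls one common reserve, whereas we control a price per item and need relative accuracy in the tails. Purchase feedback has been used to maximize welfare \cite{RSUW17}. For multinomial logit, a parametric choice model, near-linearly many assortment queries suffice \cite{CGK+26}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:upper} and~\ref{sec:regular} prove the upper bounds. Appendix~\ref{sec:lower} proves all the lower bounds, using a base instance constructed in Appendix~\ref{sec:flat}.

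\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Prices lie in $[0,\infty)^n$. Item $i$ is \emph{affordable} if $v_i\ge p_i$. The buyer takes the affordable item of highest utility, breaking ties toward the higher price and then the smaller index. The \emph{outcome} is that item, or $0$ if nothing is affordable. We write $\rev_{\bD}(\bp)$ for the expected payment and $\rev^*_{\bD}$ for its supremum. A vector $\bp$ is \emph{$\eps$-optimal} if $\rev_{\bD}(\bp)\ge\rev^*_{\bD}-\eps$. Logarithms are natural.

A distribution is \emph{regular} if $x\mapsto1/\Pr[v\ge x]$ is convex on $[0,\infty)$, where $1/0=\infty$. For smooth densities this is equivalent to monotonicity of the virtual value. As usual, it permits an atom at the top of the support.

\subsection{Query Models}

In each query the learner adaptively chooses $\bp$, and a fresh $\bv\sim\bD$ is drawn. A \emph{purchase query} returns the outcome. A \emph{sale query} returns whether the outcome is nonzero. A \emph{vector query} returns $(\one[v_i\ge p_i])_{i\in[n]}$. The query complexity is the least number of queries with which some learner returns an $\eps$-optimal vector with probability $2/3$ on every instance.

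\subsection{Smoothed Demand}

Fix $\tau\in(0,1/2)$. To \emph{play} $\bp$ is to post the prices $p_i+\xi_i$, with fresh independent $\xi_i$ uniform on $[0,\tau]$. This is the same as posting $\bp$ to a buyer with values $v_i-\xi_i$. Put
\[
q_i(x)=\Pr[v_i-\xi_i\ge x]=\frac1\tau\int_x^{x+\tau}\Pr[v_i\ge y]\,dy .
\]
A \emph{tail function} is a continuous non-increasing map $[0,\infty)\to[0,1]$ that vanishes on $[1,\infty)$. Each $q_i$ is a $(1/\tau)$-Lipschitz tail function. Negative values are irrelevant to the buyer, so any vector $\bq$ of tail functions determines the law $\pi^{\bq}(\bp)$ of the outcome and the revenue $\rev_{\bq}(\bp)$. Ties among affordable items have probability zero. An item with price $1$ is never bought, and we call it \emph{withheld}.

We use one structural fact repeatedly, the \emph{threshold property}. Fix all values except that of item $i$. Let $Z_i\ge0$ and $J_i$ be the buyer's utility and outcome when $i$ is removed. Apart from ties, the outcome is $i$ if the value of $i$ exceeds $p_i+Z_i$, and is $J_i$ otherwise. Moreover $Z_i=0$ if no other item is affordable.

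Smoothing costs little revenue, by an argument attributed to Nisan \cite{BBHM05,CHK07}.

\begin{Lemma}\label{lma:nudge}
Let $\bv,\bv'\in(-\infty,1]^n$ with $\|\bv-\bv'\|_\infty\le\tau$. The payment of $\bv'$ at $(1-\sqrt\tau)\bp$ is at least the payment of $\bv$ at $\bp$ minus $3\sqrt\tau$.
\end{Lemma}
\begin{proof}
Treat outcome $0$ as an item with value and price zero. Let $i$ be the choice of $\bv$ and $j$ that of $\bv'$. Adding the two preference inequalities gives $\sqrt\tau(p_i-p_j)\le2\tau$. Since $p_i\le1$, we get $(1-\sqrt\tau)p_j\ge p_i-3\sqrt\tau$.
\end{proof}

\subsection{Standard Inequalities}

Let $0<\sigma\le Q$. By Bernstein's inequality, the average of $O(Q\sigma^{-2}\log(2/\delta))$ i.i.d.\ bits of mean at most $Q$ is within $\sigma/2$ of that mean with probability $1-\delta$. We also use Pinsker's inequality $d_{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound
\begin{equation}\label{eq:kl}
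\mathrm{KL}\big(\mathrm{Ber}(y)\,\|\,\mathrm{Ber}(y')\big)\le\frac{(y-y')^2}{y'(1-y')} .
\end{equation}
Markov's polynomial inequality states that $\|W'\|_\infty\le r^2\|W\|_\infty$ on $[-1,1]$ when $\deg W\le r$.

\section{$n/\eps^3$ Upper Bound for Purchase Queries}\label{sec:upper}

Let $\eps,\delta,\tau\in(0,1/2)$, and write $\Lg=\log(n/(\eps\delta\tau))$ and $\beta=\eps/32$.

\begin{Theorem}\label{thm:upper}
There is an algorithm that makes $O(n\eps^{-3}\Lg^3)$ purchase queries and outputs tail functions $\hat\bq$ such that, with probability at least $1-\delta$,
\[
d_{TV}\big(\pi^{\hat\bq}(\bp),\pi^{\bq}(\bp)\big)\le\eps\qquad\text{for all }\bp\in[0,\infty)^n .
\]
When $\tau=\eps^2$, this yields a $9\eps$-optimal price vector for $\bD$. The same guarantees can be obtained from $O(n^2\eps^{-3}\Lg^2)$ sale queries.
\end{Theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

The proof has three steps.

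\medskip\noindent\textbf{Step 1: Accurate tails give accurate demand.}

\begin{Lemma}\label{lma:stable}
Let $\gamma\le1/2$. If tail functions satisfy $|\hat q_i-q_i|\le\gamma(q_i+1/n)$ everywhere for all $i$, then $d_{TV}(\pi^{\hat\bq}(\bp),\pi^{\bq}(\bp))\le4\gamma$ for all $\bp$.
\end{Lemma}

\noindent\textbf{Step 2: Items with small tails can be learned together.} The cost in the next lemma does not depend on the size of the group.

\begin{Lemma}\label{lma:group}
Let $Q\in[1/(2n),1]$ and let $G\subseteq[n]$ satisfy $(|G|-1)Q\le1/400$. Suppose we are given $a_i\in[0,1]$ with $q_i(a_i)\le Q$ for each $i\in G$. There is a procedure that withholds all items outside $G$, makes $O(Q^{-1}\eps^{-3}\Lg^2)$ purchase queries, and succeeds with probability $1-\delta/n^2$. On success it returns, for each $i\in G$, a tail function that is constant on $[0,a_i]$ and within $\beta Q$ of $q_i$ on $[a_i,\infty)$.
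\end{Lemma}

\noindent\textbf{Step 3: Each scale locates the next one.} Algorithm~\ref{alg:main} halves $Q$ repeatedly while its groups grow.

\begin{algorithm}[ht]
\caption{\textsc{Learning Demand from Purchases}}\label{alg:main}
\begin{algorithmic}[1]
\State Set $a_{i,0}=0$ for all $i\in[n]$.
\For{$j=0,1,\dots,\lceil\log_2n\rceil$}
\State Set $Q_j=2^{-j}$. Split $[n]$ into groups of size $1+\lfloor1/(400Q_j)\rfloor$, the last possibly smaller.
\State Run Lemma~\ref{lma:group} on each group, with $Q_j$ and the cutoffs $a_{i,j}$, to get $\hat q_{i,j}$ for all $i$.
\State Set $a_{i,j+1}=\min\{x\ge a_{i,j}:\hat q_{i,j}(x)\le3Q_j/8\}$ for all $i$.
\EndFor
\State \textbf{output:} $\hat q_i=\max\{0,\max_j(\hat q_{i,j}-\beta Q_j)\}$ for all $i$.
\end{algorithmic}
\end{algorithm}

The two lemmas are proved in Sections~\ref{sec:stable} and~\ref{sec:group}. We first derive the theorem from them.

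\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Success probability.} The precondition $q_i(a_{i,j})\le Q_j$ holds for $j=0$. If the calls at scale $j$ succeed, then
\begin{equation}\label{eq:cutoff}
q_i(a_{i,j+1})\le Q_j/2,\qquad\text{and}\qquad q_i>Q_j/4\ \text{ on }[a_{i,j},a_{i,j+1}).
\end{equation}
So the precondition holds at the next scale. There are at most $n^2$ calls, and all succeed with probability $1-\delta$.

\textbf{Error.} Each $\hat q_i$ is a tail function. We have $\hat q_{i,j}-\beta Q_j\le q_i$ on $[a_{i,j},\infty)$. The inequality extends to $[0,a_{i,j}]$, where its left side is constant. Hence $\hat q_i\le q_i$. Given $x$, take the last scale $j$ with $a_{i,j}\le x$. Then $\hat q_i(x)\ge q_i(x)-2\beta Q_j$. Either $j$ is the final scale and $Q_j\le1/n$, or $Q_j\le4q_i(x)$ by \eqref{eq:cutoff}. Lemma~\ref{lma:stable} with $\gamma=8\beta$ bounds the total variation distance by $32\beta=\eps$.

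\textbf{Number of queries.} Scale $j$ has $O(nQ_j)$ groups, so it costs $O(n\eps^{-3}\Lg^2)$ queries. There are $O(\Lg)$ scales. For sale queries, use groups of size one, for which the sale bit determines the outcome. The total is then $\sum_jO(nQ_j^{-1}\eps^{-3}\Lg^2)=O(n^2\eps^{-3}\Lg^2)$.

\textbf{Prices.} Let $\tau=\eps^2$, and let $\hat\bp$ be $\eps$-optimal for $\hat\bq$. Payments lie in $[0,1]$, so $|\rev_{\hat\bq}-\rev_{\bq}|\le\eps$ everywhere. Applying Lemma~\ref{lma:nudge} once in each direction,
\[
\rev_{\bD}\big((1-\eps)\hat\bp\big)\ge\rev_{\bq}(\hat\bp)-3\eps\ge\sup_{\bp}\rev_{\bq}(\bp)-6\eps\ge\rev^*_{\bD}-9\eps.\qedhere
\]
\end{proof}

\subsection{Demand Is Stable: Proof of Lemma~\ref{lma:stable}}\label{sec:stable}

For $s\in[0,1]$ let $q^s_i=q_i+s(\hat q_i-q_i)$. Then $q_i^s+1/n\ge(1-\gamma)(q_i+1/n)$, so $|\hat q_i-q_i|\le2\gamma(q_i^s+1/n)$. Fix $\bp$ and a set $A$ of outcomes, and let $f(s)$ be the probability of $A$ under $\bq^s$. This probability is affine in each marginal. The threshold property gives
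\[
f'(s)=\sum_i\E\Big[(\hat q_i-q_i)(p_i+Z_i)\cdot\big(\one[i\in A]-\one[J_i\in A]\big)\Big],
\]
with expectations under $\bq^s$. Since $\E[q_i^s(p_i+Z_i)]$ is the probability that $i$ is bought,
\begin{equation}\label{eq:stable}
|f'(s)|\le2\gamma\Big(1+\sum_i\pi_i^{\bq^s}(\bp)\Big)\le4\gamma .
\end{equation}
Integrating over $s$ proves the lemma. \qed

\subsection{Correcting for Substitution: Proof of Lemma~\ref{lma:group}}\label{sec:group}

Define the \emph{lost sales} of item $i$ by
\[
\Gamma_i^{\bq}(\bp)=q_i(p_i)-\pi^{\bq}_i(\bp)=\Pr[\,i\text{ is affordable but is not bought}\,].
\]
The first ingredient says that lost sales can be predicted more accurately than the tails from which they are computed.

\begin{Lemma}\label{lma:contract}
Suppose $\bp$ withholds all items outside $G$. Suppose also that for every $j\in G$ we have $q_j(p_j)\le Q$, $\hat q_j(p_j)\le Q$, and $|q_j-\hat q_j|\le e$ on $[p_j,\infty)$. Then for every $i\in G$,
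\[
|\Gamma_i^{\bq}(\bp)-\Gamma_i^{\hat\bq}(\bp)|\le3(|G|-1)Q\cdot e .
\]
\end{Lemma}

The second is a one-dimensional search that tolerates arbitrary bounded errors. A \emph{$\sigma$-oracle} for $q$ answers a point $x$ with some number $z(x)$ within $\sigma$ of $q(x)$.

\begin{Claim}\label{clm:search}
Let $q$ be a $(1/\tau)$-Lipschitz tail function with $q(a)\le Q$, and let $\sigma\le Q/62$. With $O\big(\frac Q\sigma\log\frac1{\sigma\tau}\big)$ calls to a $\sigma$-oracle at points of $[a,1]$, one can find a tail function $\hat q\le Q$ that is constant on $[0,a]$ and within $31\sigma$ of $q$ on $[a,\infty)$.
\end{Claim}

\begin{proof}[Proof of Lemma~\ref{lma:group}]
We maintain tail functions $\hat q_i\le Q$ that are within $e$ of $q_i$ on $[a_i,\infty)$. Initially $\hat q_i=0$ and $e=Q$. While $e>\beta Q$, we perform the following pass with $\sigma=e/62$.

Start one copy of Claim~\ref{clm:search} for each $i\in G$, and run the copies in lockstep. In each step, let $p_i\in[a_i,1]$ be the point requested by copy $i$. Withhold the items whose copies have finished and the items outside $G$. Play $\bp$ to $O(Q\sigma^{-2}\Lg)$ buyers, and answer copy $i$ with
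\[
(\text{fraction of these buyers who bought }i)+\Gamma_i^{\hat\bq}(\bp),
\]
where $\hat\bq$ is the estimate from the previous pass.

Because $\pi_i^{\bq}(\bp)\le Q$, the first term is within $\sigma/2$ of $\pi_i^{\bq}(\bp)$ except with probability $\exp(-C\Lg)$, for a constant $C$ of our choice. By Lemma~\ref{lma:contract}, the second term is within $3e/400\le\sigma/2$ of $\Gamma_i^{\bq}(\bp)$. So each copy receives a $\sigma$-oracle. Its output has error at most $31\sigma=e/2$ and becomes the new estimate.

A pass costs $O(Q^2e^{-3}\Lg^2)$ queries, and we abort if it exceeds this budget. The costs grow geometrically and sum to $O(Q^{-1}\beta^{-3}\Lg^2)$. We compute $\exp(O(\Lg))$ empirical fractions in total, so a union bound with large $C$ gives failure probability at most $\delta/n^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:contract}]
Replace the $q_j$ by the $\hat q_j$ one at a time. Throughout, each item is affordable with probability at most $Q$.

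For $j=i$, write $\Gamma_i=\E[q_i(p_i)-q_i(p_i+Z_i)]$. The replacement changes the integrand by at most $2e$, and does not change it when $Z_i=0$. Since $\Pr[Z_i>0]\le(|G|-1)Q$, it changes $\Gamma_i$ by at most $2(|G|-1)Qe$.

For $j\ne i$, condition on all values except that of $j$. If $i$ is not affordable, there is no lost sale. Otherwise, the event of a lost sale depends on the value of $j$ only through a comparison with $p_j+Z_j\ge p_j$, so its conditional probability changes by at most $e$. Each of these $|G|-1$ replacements thus changes $\Gamma_i$ by at most $Qe$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:search}]
Set $z(1)=0$, and reuse the answer whenever a point is needed again. Starting from $[a,1]$, bisect an interval $[x,y]$ unless
\begin{equation}\label{eq:stopA}
z(x)-z(y)\le3\sigma .
\end{equation}
Call $q(x)-q(y)$ the \emph{drop} of the interval. A bisected interval has drop above $\sigma$, and hence length above $\sigma\tau$. So there are $O(\log\frac1{\sigma\tau})$ depths, each with at most $Q/\sigma$ bisected intervals.

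Let $\bar z$ interpolate linearly between the answers at the endpoints of each final interval. A final interval has drop at most $5\sigma$, so $|\bar z-q|\le6\sigma$. Output $\hat q(x)=\min\{Q,\max_{y\in[x,1]}\bar z(y)\}$ on $[a,1]$, extended by constants on both sides. Since $q$ is non-increasing and at most $Q$ on $[a,1]$, this step does not increase the maximum error.
\end{proof}

\subsection{Beyond Unit Demand}\label{sec:beyond}

Let $\mathcal F$ be a known downward-closed family that contains all singletons and whose sets have size at most $k$. Suppose the buyer takes the set $S\in\mathcal F$ maximizing $u(S)=\sum_{i\in S}(v_i-p_i)$, and a purchase query reveals $S$.

\begin{Theorem}
For such a buyer, $\tO(nk^3/\eps^3)$ purchase queries suffice to learn the smoothed law of the purchased set within total variation distance $\eps$ at all price vectors.
\end{Theorem}
\begin{proof}
The threshold property holds with $Z_i=\max_{S\not\ni i}u(S)-\max_{S\ni i}u(S\setminus\{i\})$, where $S$ ranges over $\mathcal F$ and the two maximizers are the two possible outcomes. Downward closure gives $Z_i\ge0$, and $Z_i=0$ if no other item is affordable. With $\pi_i=\Pr[i\in S]$, the proofs above change only in \eqref{eq:stable}, where the bound becomes $2\gamma(1+k)$. Run the algorithm with accuracy $\eps/k$.
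\end{proof}

\section{$n/\eps^{5/2}$ Upper Bound for Regular Distributions}\label{sec:regular}

\begin{Theorem}\label{thm:upper-regular}
If every $D_i$ is regular, the guarantees of Theorem~\ref{thm:upper} can be obtained from $O(n\eps^{-5/2}\Lg^4)$ purchase queries, or from $O(n^2\eps^{-5/2}\Lg^3)$ sale queries.
\end{Theorem}

Only the one-dimensional search has to change.

\begin{Lemma}\label{lma:search-regular}
If $q$ is the smoothed tail of a regular distribution, then Claim~\ref{clm:search} holds with $O\big(\sqrt{Q/\sigma}\,\log^2\frac1{\sigma\tau}\big)$ calls.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper-regular}]
With Lemma~\ref{lma:search-regular}, a pass costs $O(Q^{3/2}e^{-5/2}\Lg^3)$ queries. The bound in Lemma~\ref{lma:group} becomes $O(Q^{-1}\eps^{-5/2}\Lg^3)$, and we sum over groups and scales as before.
\end{proof}

\subsection{Proof of Lemma~\ref{lma:search-regular}}

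We use the following claim, which is proved in Section~\ref{sec:convex}.

\begin{Claim}\label{clm:convex}
Let $s=1+4\log(1/\sigma)$. Then $q^{-s}$ is convex on the interval $\{q>\sigma\}$.
\end{Claim}

The \emph{excess} of a function on an interval is its value at the midpoint minus the average of its values at the endpoints. We add a second stopping rule to the bisection. If \eqref{eq:stopA} fails on $[x,y]$, we still stop when both of the following hold:
\[
\text{(i)}\ \ 2s\big(z(x)-z(y)+2\sigma\big)^2\le\sigma\big(z(x)-\sigma\big),\qquad\text{(ii)}\ \ \text{the excess of $z$ is at most }7\sigma .
\]
From now on consider intervals on which \eqref{eq:stopA} fails. Their drop $d$ satisfies $\sigma<d\le z(x)-z(y)+2\sigma\le5d$.

\medskip\noindent\textbf{Accuracy.} Suppose (i) holds. Then $2sd^2\le\sigma q(x)$. This gives $d\le q(x)/(2s)$, and hence $q(y)\ge d>\sigma$. By Claim~\ref{clm:convex}, the non-increasing function
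\[
g(t)=q(x)-\frac{q(x)}s\left(\Big(\frac{q(t)}{q(x)}\Big)^{-s}-1\right)
\]
is concave on $[x,y]$. Taylor's theorem gives $0\le\frac{(1-u)^{-s}-1}s-u\le8su^2$ for $0\le u\le\frac1{2s}$. Therefore $0\le q-g\le8sd^2/q(x)\le4\sigma$ on $[x,y]$. In particular, the excesses of $g$ and $z$ differ by at most $6\sigma$.

If (ii) also holds, then $g$ has excess at most $13\sigma$. A concave function lies above its chord by at most twice its excess. So $q$ is within $30\sigma$ of its own chord, and $|\bar z-q|\le31\sigma$ on $[x,y]$. The output is built from $\bar z$ as before.

\medskip\noindent\textbf{Number of calls.} There are still $O(\log\frac1{\sigma\tau})$ depths. Fix one of them.

If (i) fails, then $\sigma q(x)\le50sd^2+2\sigma^2\le52sd^2$. Hence
\[
\sqrt{q(x)}-\sqrt{q(y)}\ge\frac d{2\sqrt{q(x)}}\ge\sqrt{\frac\sigma{208s}},
\]
and there are $O(\sqrt{sQ/\sigma})$ such intervals.

Let $I_0,\dots,I_M$ be the intervals, from left to right, on which (i) holds and (ii) fails. Let $d_0,\dots,d_M$ be their drops. On $I_l$, the corresponding function $g$ has excess above $\sigma$, so it falls by at least $2\sigma$ more on the right half than on the left half. Its total fall is at most $5d_l$. Now $g$ is an affine image of $q^{-s}$, with slope at most $1$ in absolute value. So the increment of $q^{-s}$ on the right half of $I_l$ is at least $2\sigma$, and is at least $1+\frac{2\sigma}{5d_l}\ge\exp(\frac\sigma{5d_l})$ times its increment on the left half.

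By convexity, increments of $q^{-s}$ over intervals of equal length are non-decreasing from left to right. They never exceed $\sigma^{-s}$. Multiplying the ratios gives $\sum_{l=1}^M\frac\sigma{5d_l}\le(s+1)\log\frac1\sigma$. Since $\sum_ld_l\le Q$, the Cauchy--Schwarz inequality gives $M^2\le5(s+1)\log\frac1\sigma\cdot Q/\sigma$. Thus $O(\sqrt{Q/\sigma}\log\frac1\sigma)$ intervals are bisected at each depth. \qed

\subsection{Smoothing Almost Preserves Regularity: Proof of Claim~\ref{clm:convex}}\label{sec:convex}

Write $q(x)=\frac1\tau\int_x^{x+\tau}dy/h(y)$, where $h\ge1$ is convex and non-decreasing. By capping its slope and mollifying, we can write $h$ as a pointwise limit, except at one point, of finite smooth functions with these properties. The corresponding functions $q$ converge pointwise, and convexity passes to the limit. So assume that $h$ is finite and smooth. We must show that $qq''\le(s+1)(q')^2$ at each $x$ with $q(x)>\sigma$.

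Put $A=1/h(x)$, $d=A-1/h(x+\tau)$ and $u=\tau Ah'(x)$. Then $q'(x)=-d/\tau$. Since $h'$ is non-decreasing,
\[
q''(x)\le\frac{h'(x)}\tau\big(A^2-(A-d)^2\big)\le\frac{2ud}{\tau^2}.
\]
We may thus assume $u>0$. Convexity gives $1/h(x+y)\le A/(1+uy/\tau)$ for $y\ge0$. Hence
\[
d\ge\frac{Au}{1+u}\qquad\text{and}\qquad q(x)\le\frac{A\log(1+u)}u\le\frac1{\sqrt{1+u}} .
\]
The last inequality shows that $1+u\le\sigma^{-2}$. Therefore
\[
\frac{qq''}{(q')^2}\le\frac{2uq}d\le\frac{2(1+u)\log(1+u)}u\le2+2\log(1+u)\le s+1 .
\]
This proves the claim. \qed

\appendix

\section{Lower Bounds for Purchase Queries and Sale Queries}\label{sec:lower}

Let $\kappa=1$ for the class of all product distributions on $[0,1]^n$, and $\kappa=1/2$ for those with regular marginals. The next theorem completes the proofs of Theorems~\ref{thm:main}--\ref{thm:main-sale}.

\begin{Theorem}\label{thm:lower}
There are absolute constants $C,\eps_0>0$ such that the following holds for $\eps\le\eps_0$ and $n\ge3\log(1/\eps)$. The query complexity is at least $n\eps^{-2-\kappa}/\log^C(1/\eps)$ for purchase queries and for vector queries. It is at least $n^2\eps^{-2-\kappa}/\log^C(1/\eps)$ for sale queries. When $\kappa=1$, these bounds hold for every $n$.
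\end{Theorem}

For $\kappa=1$ and $n<3\log(1/\eps)$, give all items but the first the value zero, and use the known $\Omega(\eps^{-3})$ lower bound for pricing a single item \cite{PSTW23a}. So assume $n\ge3\log(1/\eps)$, and set
\[
r=2\lceil\log(1/\eps)\rceil,\qquad\eta=r^{-C_0},\qquad c=\eta^4,\qquad N=\lfloor(n-1)/r\rfloor,\qquad m=rN .
\]
Here $C_0$ is a large absolute constant, and $\eps_0$ is chosen small after $C_0$. In particular $r\ge16$ and $m=\Omega(n)$. Constants in $O(\cdot)$ do not depend on $C_0$.

\paragraph{Base Instance.}
We first work with $m$ items whose values are unbounded. For an increasing function $h$, let $D_h$ have CDF $\exp(-\frac c{m\,h(x)})$ where $h(x)>0$, and CDF $0$ elsewhere. Let $R(\bx)$ be the revenue of prices $\bx$ when the $m$ values are i.i.d.\ from $D_h$. The following lemma, proved in Appendix~\ref{sec:flat}, gives an instance in which $N$ prices can be chosen freely.

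\begin{Lemma}\label{lma:flat}
There are a number $R^*$ and an increasing convex function $h:\mathbb R\to\mathbb R$, with its zero in $[-1,0)$, such that:
\begin{itemize}
\item[(a)] $h(0)\ge\eta^2$, and $x/h(x)\le2e^{-c^2x}$ for $x\ge0$. On $[1,1+\eta]$ the function $h$ is smooth, with $h=1+O(\eta)$, $h'\ge1/2$ and $h''\ge c^2$.
\item[(b)] $R(\bx)\le R^*+e^{-r}$ for every $\bx\in[0,\infty)^m$.
\item[(c)] Any $x_1,\dots,x_N\in[1,1+\eta]$ extend to some $\bx\in(0,2]^m$ with $R(\bx)\ge R^*-e^{-r}$.
\end{itemize}
\end{Lemma}

\paragraph{Hiding the Bumps.}
Let $\Delta=\eps/c^4$, $\ell=\Delta^\kappa/c^2$ and $K=\lfloor\eta/\ell\rfloor$. For small $\eps$ we have $\Delta\le\eta$ and $K\ge100$. Choose disjoint open intervals $I_1,\dots,I_K\subseteq[1,1+\eta]$ of length $\ell$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ supported in $(-1/2,1/2)$ with $\varphi(0)=1$, and let $\varphi_k$ be its copy rescaled to $I_k$. Put $h_0=h$ and $h_k=h-\Delta\varphi_k$.

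Since $\Delta|\varphi_k'|=O(c^2)$, every $h_k$ is increasing. If $\kappa=1/2$, then $\Delta|\varphi_k''|=O(c^4)$, so every $h_k$ is also convex. Passing from $D_h$ to $D_{h_k}$ raises the tail probability at $x$ by
\begin{equation}\label{eq:bump}
\delta_k(x)=\frac{c\Delta}m\,\varphi_k(x)\,(1+O(\eta)).
\end{equation}

\begin{Definition}[Hard Instance]
Independently for each $i\le N$, let $k_i=0$ with probability $1/2$, and otherwise let $k_i$ be uniform in $[K]$. Set $k_i=0$ for $N<i\le m$. Let $b=r/c^2$ and $V=b+1$. In the instance $\bD_{\bk}$, item $i\le m$ has value $(1+\min\{w_i,b\})/V$, where $w_i\sim D_{h_{k_i}}$. The other $n-m\ge1$ items have value $1/V$ with certainty.
\end{Definition}

All values lie in $[0,1]$. They are regular when $\kappa=1/2$. To see this, note that the reciprocal of the tail of $D_{h_k}$ is $\rho(mh_k/c)$, where $\rho(y)=1/(1-e^{-1/y})$ for $y>0$ and $\rho(y)=1$ otherwise. The derivative $\rho'(y)=(2y\sinh\frac1{2y})^{-2}$ increases from $0$, so $\rho$ is convex and non-decreasing. Hence $\rho(mh_k/c)$ is convex. Truncating, shifting and scaling the value preserve this convexity. Point masses are regular too.

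To a price vector $\bp$ we associate $\bx\in[0,\infty)^m$ by setting $x_i=Vp_i-1$ if $Vp_i>1$, and $x_i=b$ otherwise. The first lemma says that good prices must find the bumps.

\begin{Lemma}\label{lma:loss}
For all $\bk$ and $\bp$,
\[
V\big(\rev^*_{\bD_{\bk}}-\rev_{\bD_{\bk}}(\bp)\big)\ge\frac{c\Delta}m\sum_{i:k_i\ne0}\big(0.8-\one[x_i\in I_{k_i}]\big)-4e^{-r}.
\]
\end{Lemma}
\begin{proof}
Let $R_{\bk}$ be the revenue function for the values $w_1,\dots,w_m$. We first show that for every $\bx\in[0,\infty)^m$,
\begin{equation}\label{eq:gain}
R_{\bk}(\bx)=R(\bx)+\frac{c\Delta}m\sum_{i:k_i\ne0}\big(\varphi_{k_i}(x_i)+O(\eta)\big).
\end{equation}
Insert the bumps one at a time. By the threshold property, the bump of item $i$ changes revenue by $\E[\delta_{k_i}(x_i+Z_i)(x_i-y_i)]$, where $y_i$ is the payment when $i$ is removed. If $x_i>2$, this change and $\varphi_{k_i}(x_i)$ are both zero. Suppose $x_i\le2$. Some other item is affordable with probability at most $c/h(0)\le\eta^2$, and otherwise $Z_i=y_i=0$. Also $\E[y_i]\le\sum_jx_j\Pr[w_j\ge x_j]\le2c$. So \eqref{eq:bump} gives \eqref{eq:gain}.

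Next we pass to $\bD_{\bk}$. Some $w_i$ is at least $b$ with probability at most $c/h(b)\le e^{-r}/V$. Outside this event, suppose the buyer pays more than $1/V$ at $\bp$. Then she takes an item $i\le m$, and almost surely the buyer with values $w_1,\dots,w_m$ takes the same item at the associated prices $\bx$. Thus
\[
V\rev_{\bD_{\bk}}(\bp)\le1+R_{\bk}(\bx)+e^{-r}.
\]
Conversely, use Lemma~\ref{lma:flat}(c) to get $\bx'$ in which $x_i'$ is the center of $I_{k_i}$ whenever $k_i\neq0$. Price each item $i\le m$ at $(1+x'_i)/V$, and the others at $1/V$. The same coupling gives
\[
V\rev^*_{\bD_{\bk}}\ge1+R_{\bk}(\bx')-e^{-r}.
\]
By Lemma~\ref{lma:flat}, $R(\bx')\ge R(\bx)-2e^{-r}$. Subtract the two displays and apply \eqref{eq:gain}, where each $O(\eta)$ term is at most $0.1$ in absolute value.
\end{proof}

The second lemma says that the bumps are hard to find.

\begin{Lemma}\label{lma:info}
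Suppose a learner makes $T$ queries and outputs $\bp$. Let $\bar T=T$ for purchase or vector queries, and $\bar T=2T/N$ for sale queries. Then
\[
\frac1N\sum_{i\le N}\Pr[x_i\in I_{k_i}\mid k_i\ne0]\le\frac1K+\sqrt{\frac{\Delta^2\bar T}{2mK}} .
\]
\end{Lemma}
\begin{proof}
Let $P_{i,k}$ be the joint law of $\bk_{-i}$, the transcript and the output, given $k_i=k$. We claim that
\begin{equation}\label{eq:total-kl}
\sum_{i\le N}\sum_{k\in[K]}\mathrm{KL}(P_{i,0}\,\|\,P_{i,k})\le N\bar T\Delta^2/m .
\end{equation}

\emph{Purchase and vector queries.} Fix $i$, and additionally reveal all values except that of item $i$ in every round. This can only increase the divergence. The signal is then determined by comparing $w_i$ with a single known threshold. The round contributes nothing unless this threshold lies in $I_k$. In that case the tail probability is $\Theta(c/m)$, so by \eqref{eq:kl} and \eqref{eq:bump} it contributes $O(c\Delta^2/m)\le\Delta^2/m$. A threshold lies in at most one $I_k$, so the chain rule gives \eqref{eq:total-kl}.

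\emph{Sale queries.} For a query $\bp'$, let $A$ be the set of $j\le m$ with $Vp'_j-1\in[1,1+\eta]$. The round contributes to the term $(i,k)$ only if $Vp_i'-1\in I_k$ and the probability of no sale is positive. Write that probability as $e^{-S}$ under $P_{i,0}$. Then $S\ge c|A|/(2m)$, and the bump raises $S$ by $O(c\Delta/m)$. By \eqref{eq:kl}, the contribution is
\[
\frac{O(c\Delta/m)^2}{e^S-1}\le\frac{\Delta^2}{m|A|}.
\]
Summed over $k$, a round thus contributes at most $\Delta^2/m$ times the expectation of $\one[i\in A]/|A|$ under $P_{i,0}$, where $0/0=0$. Since $\Pr[k_i=0]=1/2$, this expectation is at most twice the unconditional one. The unconditional expectations sum over $i$ to at most $1$, which gives \eqref{eq:total-kl}.

Finally, $\sum_kP_{i,0}[x_i\in I_k]\le1$ for every $i$. Apply Pinsker's inequality to each pair $(i,k)$ and average, using concavity of the square root.
\end{proof}

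\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose $\bar T\le10^{-4}mK/\Delta^2$. Let $Y=\frac1N\sum_{i:k_i\ne0}(0.8-\one[x_i\in I_{k_i}])$. Lemma~\ref{lma:info} gives $\E[Y]\ge\frac12(0.8-0.02)=0.39$. As $Y\le0.8$, we get $\Pr[Y>0.1]>0.4$. On this event, Lemma~\ref{lma:loss} shows that the revenue loss is at least
\[
\frac1V\Big(\frac{c\Delta}{10r}-4\eps^2\Big)\ge\frac{c^2}{2r}\cdot\frac\eps{20rc^3}>\eps .
\]
So the learner fails with probability above $1/3$ on some $\bD_{\bk}$. A successful learner therefore needs $\Omega(mK/\Delta^2)$ purchase or vector queries, or $\Omega(NmK/\Delta^2)$ sale queries. Since $N=\Omega(n/r)$ and $K/\Delta^2\ge\eps^{-2-\kappa}/r^{O(C_0)}$, the theorem follows.
\end{proof}

\section{Deferred Proof for the Lower Bounds: Lemma~\ref{lma:flat}}\label{sec:flat}

In this section $O^*(y)$ denotes a quantity of absolute value at most $r^Cy$, where $C$ is an absolute constant that does not depend on $C_0$. We choose $C_0$ last. Each of the finitely many $O^*(\eta)$ terms below can therefore be made smaller than any required fixed power of $1/r$.

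\paragraph{Revenue as a Function of the Price Distribution.}
Let $\Lambda=1/h$ and $\lambda=-\Lambda'$. For a finite signed measure $\mu$ on $[0,\infty)$, put
\[
L_\mu(t)=\int\Lambda(x+t)\,d\mu(x),\qquad M_\mu(t)=\int x\lambda(x+t)\,d\mu(x).
\]
Let $\mu$ be the empirical distribution of $x_1,\dots,x_m$. The event that item $i$ is bought with utility $t$ has density $\frac cm\lambda(x_i+t)e^{-cL_\mu(t)}$. So we have the exact formula
\begin{equation}\label{eq:Phi}
R(\bx)=c\,\Phi(\mu),\qquad\text{where}\quad\Phi(\mu)=\int_0^\infty M_\mu(t)e^{-cL_\mu(t)}\,dt .
\end{equation}

We measure prices in the coordinate
\[
B(x)=\frac{\sqrt x-1}{\sqrt x+1},
\]
which maps $\mathbb C\setminus(-\infty,0]$ conformally onto the unit disc. Let $\mu^*$ be the law of $B^{-1}(\eta\cos\vartheta)$ for a uniform angle $\vartheta$, and write $L_*,M_*$ for $L_{\mu^*},M_{\mu^*}$. The derivative of $\Phi$ at $\mu^*$ in a direction $\nu$ is $\int\psi\,d\nu$, where
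\[
\psi(x)=x\Lambda(x)-c\chi(x),\qquad
\chi(x)=\int_0^\infty\Big(x\lambda(x+t)\frac{1-e^{-cL_*(t)}}c+\Lambda(x+t)M_*(t)e^{-cL_*(t)}\Big)dt .
\]

We will construct one function $h$ for which the following three claims hold. Recall that $r$ is even.

\begin{Claim}\label{clm:first}
For some absolute $\gamma>0$, we have $\psi(x)\le\psi(1)-\gamma\eta B(x)^r$ for all $x\ge0$. If $|B(x)|\le\eta$, then also $\psi(x)\ge\psi(1)-2\eta^{r+1}$.
\end{Claim}

\begin{Claim}\label{clm:second}
Let $\mu$ be a probability measure on $[0,\infty)$. Put $\mu_s=(1-s)\mu^*+s\mu$ and $E=\int B^r\,d(\mu+\mu^*)$. Then $\frac{d^2}{ds^2}\Phi(\mu_s)\le O^*(\eta^2)E$ for $s\in[0,1]$. If $\int B^j\,d\mu=\int B^j\,d\mu^*$ for all $j<r$, the same bound holds for the absolute value.
\end{Claim}

\begin{Claim}\label{clm:shape}
The function $h$ is increasing and convex, has its zero in $[-1,0)$, and satisfies Lemma~\ref{lma:flat}(a).
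\end{Claim}

\begin{proof}[Proof of Lemma~\ref{lma:flat}]
Let $R^*=c\Phi(\mu^*)$. By Taylor's theorem and Claims~\ref{clm:first} and~\ref{clm:second}, every probability measure $\mu$ satisfies
\[
\Phi(\mu)-\Phi(\mu^*)\le-\gamma\eta\int B^r\,d\mu+2\eta^{r+1}+O^*(\eta^2)\Big(\int B^r\,d\mu+\eta^r\Big)\le\eta^r .
\]
With \eqref{eq:Phi}, this proves (b).

For (c), note that $|B(x_i)|\le\eta$, so we can write $B(x_i)=\eta\cos\vartheta_i$. Use the $m$ prices
\[
B^{-1}\big(\eta\cos(\vartheta_i+2\pi l/r)\big),\qquad i\in[N],\quad0\le l<r .
\]
Those with $l=0$ are the prescribed ones. A trigonometric polynomial of degree below $r$ has the same average on $r$ equally spaced angles as on the whole circle. So the empirical distribution $\mu$ satisfies the moment condition of Claim~\ref{clm:second}. Hence $\Phi(\mu)-\Phi(\mu^*)\ge-2\eta^{r+1}-O^*(\eta^{r+2})\ge-\eta^r$. Claim~\ref{clm:shape} gives the remaining assertions.
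\end{proof}

\subsection{A Family of Candidates}

Let $J=\{x>0:|B(x)|\le1-8/r\}$. This is an interval $[a,1/a]$ with $16/r^2\le a<1$. For real $x\ge0$ outside $J$, we have $B(x)^r\ge e^{-16}$. For $\theta\in[-\eta^2,\eta^2]^{r-1}$, define
\[
\phi(x)=\eta B(x)^r+\sum_{j=1}^{r-1}\theta_jB(x)^j+c^2x,\qquad h(x)=xe^{\phi(x)}\quad(x\ge a).
\]
Extend $h$ to the left of $a$ by its tangent line. The case $\phi=0$ would be a Fr\'echet distribution. The first term of $\phi$ penalizes prices far from $1$, the second will cancel the first-order effect of competition, and the third makes the tail light. The estimates in this subsection hold uniformly in $\theta$.

\paragraph{Estimates on the real line.}
We have $xB'=(1-B^2)/4$, so $x\phi'(x)=c^2x+O^*(\eta)$. Thus $h'=e^\phi(1+x\phi')\ge1/2$ on $[a,\infty)$. At $x=a$, the term $\eta B^r$ dominates the derivative and gives $a\phi'(a)=-\Theta(\eta)$. Hence
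\begin{equation}\label{eq:h0}
h(0)=-h(a)\,a\phi'(a)=\Omega(\eta/r^2),
\end{equation}
and the zero $-h(0)/h'(a)$ of $h$ lies in $[-1,0)$. Since $h(0)>0$, on $[0,a]$ the function $x\Lambda(x)$ increases and $x\lambda(x)\le\Lambda(x)$. On $[a,\infty)$ we have $x\Lambda(x)=e^{-\phi(x)}$ and $x\lambda(x)=O(1/x)$. It follows that, for all real $x,t\ge0$,
\begin{equation}\label{eq:real}
x\Lambda(x)\le2e^{-c^2x},\qquad\Lambda(x+t)+x\lambda(x+t)=\frac{O^*(1/\eta)}{1+t}.
\end{equation}

\paragraph{Estimates in the complex plane.}
Let $\mathcal U=\{x\in\mathbb C\setminus(-\infty,0]:|B(x)|\le1-1/r\}$. When a function is evaluated on $\mathcal U$, we mean its analytic continuation from $J$. For $t\ge0$, put $u=\frac{t-1}{t+1}$. With $\zeta=B(x)$,
\begin{equation}\label{eq:cheb}
x+t=(1+t)\,\frac{1-2u\zeta+\zeta^2}{(1-\zeta)^2}.
\end{equation}
Both roots of the numerator lie on the unit circle. So for $x\in\mathcal U$ and $v=x+t$, we have $|x|\le4r^2$, $|v|\ge(1+t)/(4r^2)$ and $\operatorname{Re}v\ge|v|-8r^2$. The last inequality shows that $|e^{-c^2v}-1|$ and $|c^2ve^{-c^2v}|$ are $O(\min\{1,c|v|^{1/2}\})$. Also $|B(v)|<1$. Therefore $e^{-\phi(v)}$ and $e^{-\phi(v)}(1+v\phi'(v))$ are both $O(1)$, and both equal $1+O^*(\eta)(1+t)^{1/2}$. These two expressions are $v\Lambda(v)$ and $v^2\lambda(v)$. So for $x\in\mathcal U$,
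\begin{equation}\label{eq:complex}
\begin{aligned}
\Lambda(x+t)&=\frac{O^*(1)}{1+t},&\qquad\Lambda(x+t)-\frac1{x+t}&=\frac{O^*(\eta)}{(1+t)^{1/2}},\\
x\lambda(x+t)&=\frac{O^*(1)}{(1+t)^2},&x\lambda(x+t)-\frac x{(x+t)^2}&=\frac{O^*(\eta)}{(1+t)^{3/2}}.
\end{aligned}
\end{equation}

\paragraph{Expansion in powers of $B$.}
Let $f$ be analytic and bounded by $F$ in the interior of $\mathcal U$, and write $f=\sum_{j\ge0}[f]_jB^j$. Cauchy's estimate is $|[f]_j|\le F(1-1/r)^{-j}$. It gives
\begin{equation}\label{eq:cauchy}
|[f]_j|\le4F\quad(j\le r),\qquad\sum_{j\ge r}j^2\,|[f]_j|\,|B(x)|^{j-r}=O^*(F)\quad(x\in J).
\end{equation}

\subsection{Choosing $\theta$: Proof of Claim~\ref{clm:first}}

The measure $\mu^*$ is supported on points $1+O(\eta)$. So \eqref{eq:complex}, with $x=1$, also holds for $L_*$ and $M_*$ in place of $\Lambda(x+t)$ and $x\lambda(x+t)$. The resulting error in the integrand of $\chi$ is $O^*(\eta)(1+t)^{-5/2}$. Hence $\chi=\chi_0+O^*(\eta)$ on $\mathcal U$, where
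\[
\chi_0(x)=\int_0^\infty\Big(\frac x{(x+t)^2(1+t)}+\frac1{(x+t)(1+t)^2}\Big)dt=\int_0^\infty\frac{dt}{(x+t)(1+t)}=O^*(1).
\]
The two integrands differ by the $t$-derivative of $\frac t{(x+t)(1+t)}$, which explains the second equality. Define on $\mathcal U$
\begin{equation}\label{eq:Xi}
\Xi(x)=-c^2x+\log\big(1-ce^{\phi(x)}\chi(x)\big)=-c\chi_0(x)+O^*(c\eta).
\end{equation}
The coefficients $[\Xi]_j$ are real, and they depend continuously on $\theta$ by dominated convergence. For $j<r$ they are $O^*(c)$, hence at most $\eta^2$ in absolute value. By Brouwer's theorem there is a $\theta$ with $\theta_j=[\Xi]_j$ for $1\le j<r$. \emph{We fix this $\theta$ from now on.} In particular $\theta_j=O^*(c)$.

On $J$ we have $\psi=e^{-\phi}(1-ce^\phi\chi)$. By the choice of $\theta$ and \eqref{eq:cauchy},
\[
\log\psi=[\Xi]_0-\eta B^r+\sum_{j\ge r}[\Xi]_jB^j=\log\psi(1)-\big(\eta+O^*(c)\big)B^r .
\]
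Since $\psi(1)=1+O^*(c)$, this proves both bounds on $J$. For real $x\notin J$, we use $\chi(x)\ge0$ and the monotonicity of $x\Lambda(x)$ on $[0,a]$ to get
\[
\psi(x)\le x\Lambda(x)\le\exp\big(-e^{-16}\eta+O^*(c)\big)\le\psi(1)-\gamma\eta .
\]
As $B^r\le1$, the claim follows. \qed

\subsection{Concavity in the Moments: Proof of Claim~\ref{clm:second}}

Let $\nu=\mu-\mu^*$. Differentiating \eqref{eq:Phi} twice gives
\begin{equation}\label{eq:second}
\frac{d^2}{ds^2}\Phi(\mu_s)=\int_0^\infty\big(-2cL_\nu M_\nu+c^2M_{\mu_s}L_\nu^2\big)e^{-cL_{\mu_s}}\,dt .
\end{equation}
Let $z_j=\int B^j\,d\nu$ for $1\le j<r$, and let $|z|$ be the Euclidean norm of this vector. Let $L_j(t)$ and $M_j(t)$ be the coefficients of $B(x)^j$ in $\Lambda(x+t)$ and $x\lambda(x+t)$. We truncate both expansions below degree $r$. On $J$, the remainders are bounded by \eqref{eq:complex} and \eqref{eq:cauchy}. Outside $J$, they are bounded by \eqref{eq:real}, the coefficient bounds, and $B^r\ge e^{-16}$. In both cases they are $O^*(1/\eta)B(x)^r/(1+t)$. Since $\nu$ has total mass zero,
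\[
L_\nu=\sum_{j=1}^{r-1}z_jL_j+\frac{O^*(E/\eta)}{1+t},\qquad M_\nu=\sum_{j=1}^{r-1}z_jM_j+\frac{O^*(E/\eta)}{1+t}.
\]
We have $|z|=O^*(1)$ and $E\le2$. By \eqref{eq:real}, $L_{\mu_s}$ and $M_{\mu_s}$ are $O^*(1/\eta)$. So \eqref{eq:second} equals
\begin{equation}\label{eq:form}
-2c\int_0^\infty\Big(\sum_jz_jL_j\Big)\Big(\sum_jz_jM_j\Big)dt+O^*(c^2/\eta)|z|^2+O^*(c/\eta^2)E .
\end{equation}
The last term is $O^*(\eta^2)E$, which settles the case $z=0$. It remains to show that the first two terms have a non-positive sum.

Let $L_j^0$ and $M_j^0$ be the coefficients of $\frac1{x+t}$ and $\frac x{(x+t)^2}$. By \eqref{eq:complex} and \eqref{eq:cauchy}, substituting them for $L_j$ and $M_j$ changes the integral in \eqref{eq:form} by $O^*(\eta)|z|^2$. Put $f=\sum_jz_jL_j^0$. Because $\frac x{(x+t)^2}=\partial_t\frac t{x+t}$, we have $\sum_jz_jM_j^0=(tf)'$. Integration by parts then gives $\int_0^\infty f\,(tf)'\,dt=\frac12\int_0^\infty f^2\,dt$.

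Let $U_j$ be the Chebyshev polynomials of the second kind, so that $(1-2u\zeta+\zeta^2)^{-1}=\sum_jU_j(u)\zeta^j$. From \eqref{eq:cheb} and $1+t=2/(1-u)$ we get $L_j^0=-(1-u)^2U_{j-1}(u)$ for $j\ge1$. With $W=\sum_jz_jU_{j-1}$ and $dt=2\,du/(1-u)^2$,
\[
\frac12\int_0^\infty f^2\,dt=\int_{-1}^1(1-u)^2W(u)^2\,du .
\]
Orthogonality gives $|z|^2=\frac2\pi\int_{-1}^1W^2\sqrt{1-u^2}\,du\le\|W\|_\infty^2$. By Markov's polynomial inequality, $|W|\ge|z|/2$ on a subinterval of $[-1,1]$ of length $1/(2r^2)$. So the last display is at least $|z|^2/(96r^6)$. The first two terms of \eqref{eq:form} therefore sum to at most $-2c|z|^2\big(\frac1{96r^6}-O^*(\eta)\big)\le0$. \qed

\subsection{Convexity of $h$: Proof of Claim~\ref{clm:shape}}

We have already shown that $h'\ge1/2$ and that the zero of $h$ lies in $[-1,0)$. The bounds on $h(0)$ and $x/h(x)$ follow from \eqref{eq:h0} and \eqref{eq:real}. The definition of $\phi$ gives $h=1+O(\eta)$ on $[1,1+\eta]$. It remains to bound $h''$ on $[a,\infty)$.

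Let $\cL f=x\,(xf)''$. Direct differentiation gives
\[
x^2h''=h\cdot\big((x\phi')^2+\cL\phi\big),\qquad
\cL(B^j)=\frac{1-B^2}{16}\,jB^{j-2}\Big((4-2B)B+(j-1)(1-B^2)\Big).
\]
For $j=r$, the last bracket is at least $2$ when $B\ge0$. It is at least $-6+8(r-1)/r\ge1$ when $-1+8/r\le B\le0$. Hence
\begin{equation}\label{eq:penalty}
\cL(\eta B^r)\ge\eta(1-B^2)B^{r-2}\qquad\text{on }[a,\infty).
\end{equation}
Also $\cL(c^2x)>0$. We handle the term $\sum_j\theta_jB^j$ in two cases.

\medskip\noindent\textbf{Case 1: $x>1/a$.} Here $\cL(\sum_j\theta_jB^j)=O^*(c)(1-B^2)$. This is dominated by \eqref{eq:penalty}, because $B^{r-2}\ge e^{-16}$. So $\cL\phi\ge0$.

\medskip\noindent\textbf{Case 2: $x\in J$.} Here $\sum_j\theta_jB^j=\Xi-[\Xi]_0-\sum_{j\ge r}[\Xi]_jB^j$. By \eqref{eq:cauchy}, applying $\cL$ to the last sum gives $O^*(c)(1-B^2)B^{r-2}$, which is again dominated by \eqref{eq:penalty}. So $\cL\phi\ge\cL\Xi$. Applying \eqref{eq:cauchy} to the error term in \eqref{eq:Xi} gives $\cL\Xi=-c\,\cL\chi_0+O^*(c\eta)$. Finally, restricting the integral to $t\in[x,2x]$,
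\[
-\cL\chi_0(x)=\int_0^\infty\frac{2xt}{(x+t)^3(1+t)}\,dt\ge\frac2{27(1+2x)}=\Omega(r^{-2}).
\]
Thus $\cL\phi=\Omega(c/r^2)$ on $J$.

\medskip
In both cases $h''\ge0$. Since $h$ continues along its tangent to the left of $a$, it is convex on $\mathbb R$. On $[1,1+\eta]$, Case 2 gives $h''=\Omega(c/r^2)\ge c^2$. \qed

\end{document}
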